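\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{Topological gradient descent digs channels\\ and leaves the features in place}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgradient descent on a persistence-based loss is known to approach critical points, but this does not say which function it produces. In an experiment of Carri\`ere, Chazal, Glisse, Ike and Kannan, minimizing the total persistence of an image links the noise to the signal by thin paths and fails to erase it. We prove that this behavior is forced at high resolution. Sample a Morse function on a grid of mesh $1/N$ in dimension $n\ge2$, and let $m$ be the number of finite bars of the sample in degree $0$. Every subgradient trajectory of every nondecreasing loss of the bar lengths has $\ell^1$-length $O(N^{\theta_m})$, where
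$\theta_m=n-(n-1)(\frac{n}{n+2})^{m-1}<n$.
Only a vanishing proportion of the pixels ever moves, and a blur of vanishing radius restores the initial diagram, even after the loss has reached zero. The exponent is attained when bars are removed one at a time. For total persistence itself, with $m$ a power of two, one and the same planar image can take time $O(N)$ or $\Omega(N^{2-1/m})$ to simplify, depending on how ties are broken. In degree $k$ we prove a lower bound of order $N^{\min(k+1,n-k)}$ on the running time. We then solve a model in which it is attained, and in which the fate of a bar is decided by the sign of $n-2k-1$.
\end{abstract}

\section{Introduction}

Losses built from persistence diagrams are a common way to impose a topological prior on an image or on a function defined on a mesh; see, e.g., \cite{PSO18,GNDS20} and the survey \cite{CILN26}. Carri\`ere, Chazal, Glisse, Ike and Kannan \cite{CCGIK20} showed, using \cite{DDKL20}, that the limit points of stochastic subgradient descent on such losses are critical. For a simplification loss such as total persistence, however, every function with connected sublevel sets is a global minimizer in degree $0$. The usefulness of the method thus depends on which minimizer is selected. The appendix of \cite{CCGIK20} reports an unwanted selection: when total persistence alone is minimized, the stains of a noisy digit remain visible and get attached to the digit by paths. Similar paths appear on a 3D shape. Is this an accident of the loss, of the data or of the way ties are broken? More precisely, \emph{what does topological gradient descent do to a fixed image as the resolution grows, and how long does it take?}

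The fragility of topological optima was studied experimentally in \cite{SWB20}, and several works modify the loss or its gradient to obtain better ones; see, e.g., \cite{SWB20,WZ26,LTL26}. That a pit can be removed either by filling it or by carving an outlet is classical in terrain analysis \cite{Soi04}, and combinatorial simplification algorithms are analyzed in \cite{AGHLM09,BLW12}. The closest work to ours is that of Nigmetov and Morozov \cite{NM22}. For a loss that moves a single point of the diagram, they identify the simplices that the gradient flow moves together, and they use this to accelerate it. As far as we know, there is no earlier bound, in terms of the resolution, on the size of the region that the flow modifies or on its running time, and no description of its high-resolution limit. With several bars there is a further difficulty. The moving sets collide and split, and the flow has many solutions even from generic initial data.

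\paragraph{Contributions and organization of the article.}
We answer the question in degree $0$, for all solutions and for all nondecreasing losses of the bar lengths at once. We first isolate a property that these flows have in common (Section~\ref{sec:traj}). We then show, on an arbitrary graph, that it confines the flow to a network of descending paths and to the bottoms of the basins of the initial function (Section~\ref{sec:conf}). For sampled Morse functions this gives our main result, Theorem~\ref{thm:main}: the bars disappear, but the image is asymptotically unchanged. Theorem~\ref{thm:sharp} shows that its exponents are optimal (Section~\ref{sec:images}). Finally, we turn to higher degrees, where we prove a general lower bound and solve a model case (Section~\ref{sec:higher}).

\section{Sublevel set persistence and simplifying trajectories}\label{sec:traj}

In this section, we define the class of curves studied in the article and determine which vertices can move up or down along them.

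\subsection{Persistence pairs on a graph}

Let $G$ be a finite connected graph with vertex set $V$. Subsets of $V$ are identified with the subgraphs that they induce, and $\one_v\in\bR^V$ is the indicator of $v$.

Given a total order $\pi$ on $V$, insert the vertices one at a time. A vertex without earlier neighbor creates a component. When a vertex $w$ joins several components, the first vertex $x$ of each of them, except the oldest, forms a \emph{pair} $(x,w)$ of $\pi$. The order is \emph{compatible} with $f\in\bR^V$ if $f$ is nondecreasing along it. In that case the pairs with $f(x)<f(w)$ give the finite bars $[f(x),f(w))$ of the sublevel set filtration of $f$ in degree $0$. We simply call them the \emph{bars} of $f$. Note that an order compatible with a function close enough to $f$ is compatible with $f$.

A \emph{plateau} of $f$ is a component of a level set. A \emph{lake} is a plateau all of whose outside neighbors are strictly higher, or equivalently a component of a sublevel set on which $f$ is constant. A function with $\nu$ lakes has $\nu-1$ bars. If $(x,w)$ is a pair of a compatible order, then $f(x)\le f\le f(w)$ on the component of $x$ just before $w$ is inserted. It follows that
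\begin{equation}\label{eq:dich}
\begin{aligned}
&\text{if } f(x)=f(w), \text{ then $x$ and $w$ lie in the same plateau;}\\
&\text{if } f(x)<f(w), \text{ then $x$ lies in a lake and $w$ does not.}
\end{aligned}
\end{equation}

\subsection{Simplifying trajectories}

As in \cite{CCGIK20}, a \emph{subgradient trajectory} of a locally Lipschitz loss $\cL\colon\bR^V\to\bR$ is a locally absolutely continuous curve $(f_t)_{t\ge0}$ with $\dot f_t\in-\partial\cL(f_t)$ for almost every $t$. Here $\partial$ denotes the Clarke subdifferential.

\begin{definition}\label{def:simp}
A locally absolutely continuous curve $(f_t)_{t\ge0}$ in $\bR^V$ is a \emph{simplifying trajectory} if, for almost every $t$, the velocity $\dot f_t$ is a nonnegative combination of vectors $\one_x-\one_w$, where each $(x,w)$ is a pair of some order compatible with $f_t$.
\end{definition}

Let $\ell(f)\in\bR^{|V|}$ list the lengths of the bars of $f$ in decreasing order, padded with zeros.

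\begin{proposition}\label{prop:loss}
If $E\colon\bR^{|V|}\to\bR$ is locally Lipschitz and nondecreasing in each variable, then every subgradient trajectory of $\cL=E\circ\ell$ is simplifying.
\end{proposition}

\begin{proof}
On the closed cone of functions compatible with $\pi$, the loss is a locally Lipschitz nondecreasing function of the linear forms $f(w)-f(x)$ attached to the pairs of $\pi$. These forms are independent, because each $x$ occurs in only one of them. So at an injective point of differentiability, $-\nabla\cL$ is a nonnegative combination of the $\one_x-\one_w$. The Clarke subdifferential is the convex hull of the limits of gradients taken outside any given null set \cite[Theorem~2.5.1]{Cla83}. The result follows, since the cone of Definition~\ref{def:simp} is closed and convex.
\end{proof}

\paragraph{Examples.}
The proposition covers the total persistence $T=\sum_i\ell_i$, the sums $\sum_i\ell_i^p$ with $p\ge1$, and the Wasserstein and bottleneck distances to the empty diagram. It also covers the penalties $T^{(j)}=\sum_{i>j}\ell_i$, which spare the $j$ longest bars; the regression experiment of \cite{CCGIK20} uses $T^{(3)}$. A trajectory remains simplifying if one changes the loss or the learning rate along the way.

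\subsection{Evolution of the lakes}

Fix a simplifying trajectory. A vertex $v$ is \emph{rising} at time $t$ if $\dot f_t(v)>0$, and \emph{falling} if $\dot f_t(v)<0$. Since the coordinates of $\dot f_t$ sum to zero, the \emph{displaced mass} satisfies
\[
\sigma(t):=\int_0^t\sum_v(\dot f_s(v))_+\,ds=\int_0^t\sum_v(-\dot f_s(v))_+\,ds=\frac12\int_0^t\|\dot f_s\|_1\,ds .
\]
We repeatedly use the following standard fact: two absolutely continuous functions have the same derivative at almost every point where they coincide. In particular, for almost every $t$, the velocity $\dot f_t$ is constant on each level set of $f_t$.

\begin{lemma}\label{lem:signs}
The following hold for almost every $t$.
\begin{enumerate}
\item[(a)] A rising vertex lies in a lake, and its value is the birth value of a bar. A falling vertex lies in no lake, and its value is the death value of a bar.
\item[(b)] $-\frac{d}{dt}T(f_t)\ge\max_v(-\dot f_t(v))$.
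\item[(c)] If $Q\subseteq V$ is connected and $\frac{d}{dt}\max_Qf_t>0$, then $Q$ is contained in a lake.
\end{enumerate}
\end{lemma}

\begin{proof}
Sum $\dot f_t$ over a plateau. By \eqref{eq:dich}, pairs of length zero contribute nothing. Any other pair contributes positively to a lake at its birth value, and negatively to a plateau that is not a lake at its death value. As $\dot f_t$ is constant on the plateau, (a) follows.

Next, $\frac{d}{dt}T(f_t)=\sum(\dot f_t(w)-\dot f_t(x))$, where the sum runs over the pairs of positive length of a compatible order. By (a) and \eqref{eq:dich}, $\dot f_t(w)\le0\le\dot f_t(x)$ in each term. A falling vertex has the same value, hence the same velocity, as one of these $w$. This gives (b).

In (c), a vertex maximizing $f_t$ on $Q$ is rising. Its lake is its component in $\{f_t\le\max_Qf_t\}$, which contains $Q$.
\end{proof}

\begin{lemma}\label{lem:lakes}
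The number $\nu(t)$ of lakes of $f_t$ is nonincreasing. If $s\le t$ and $\nu(s)=\nu(t)$, then every vertex in a lake of $f_s$ is in a lake of $f_t$.
\end{lemma}

\begin{proof}
Let $M$ consist of one arbitrary vertex from each lake of $f_s$. Both claims follow if $M$ meets every lake of $f_t$ for all $t\ge s$. Let $\rho_t(v)$ be the minimum, over the paths from $v$ to $M$, of the maximum of $f_t$ on the path. Set $\Psi(t)=\max_v(\rho_t(v)-f_t(v))\ge0$. Every vertex has a nonincreasing path to a lake, so $\Psi(s)=0$.

Suppose that $\Psi(t)>0$ is attained at $v$, and let $U$ be the component of $v$ in $\{f_t<\rho_t(v)\}$. The function $\rho_t$ is constant on $U$. So $v$ minimizes $f_t$ on $U$, and therefore lies in a lake. An optimal path from $v$ leaves $U$ at a vertex $w$ with $f_t(w)=\rho_t(v)$. This vertex has a lower neighbor, so it lies in no lake. As $\Psi(t)=f_t(w)-f_t(v)$, Lemma~\ref{lem:signs}(a) gives $\dot\Psi\le0$ almost everywhere on $\{\Psi>0\}$. Hence $\Psi$ vanishes on $[s,\infty)$, and every lake meets $M$.
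\end{proof}

\section{Confinement of simplifying trajectories}\label{sec:conf}

In this section, we bound the region in which a simplifying trajectory can act, in terms of its initial point only. We assume that $f_0$ is injective and has $m$ bars, that is, $m+1$ local minima.

\subsection{The river network}

The \emph{basin} $B(v)$ of a vertex $v$ is its component in $\{f_0\le f_0(v)\}$. Two basins are nested or disjoint. We set
\[
B^\circ(v)=B(v)\setminus\{v\},\qquad \vol(v)=\sum_{u\in B(v)}\bigl(f_0(v)-f_0(u)\bigr).
\]
The vertex $v$ is a local minimum if $B^\circ(v)$ is empty. We call it a \emph{pass} if $B^\circ(v)$ has several components. There are at most $m$ passes. A \emph{steepest path} is a path along which $f_0$ decreases and each vertex is followed by its lowest neighbor.

\begin{definition}
Write $a\to v$ if $v$ is a neighbor of $a$ with $f_0(v)<f_0(a)$ and $a$ has no neighbor in $B^\circ(v)$. The \emph{river network} $R$ is the smallest set that contains the local minima and the passes, and that contains $v$ whenever $a\in R$ and $a\to v$.
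\end{definition}

Every vertex other than a local minimum has an arrow to its lowest neighbor. Additional arrows are rare, so the network is thin.

\begin{proposition}\label{prop:river}
If $G$ has maximum degree $\Delta$ and steepest paths have at most $\Lambda$ vertices, then $|R|\le(m+1)(1+m\Delta^m\Lambda)$.
\end{proposition}

\begin{proof}
Suppose that $a$ has several outgoing arrows. Let $v$ be their highest target and $v'$ the lowest neighbor of $a$. Then $v'\notin B(v)$, whereas $v,v'\in B(a)$. So some pass has its value in $(f_0(v),f_0(a)]$, and every arrow from $a$ goes below that value. A directed path therefore contains at most $m$ such branching vertices. Hence at most $\Delta^m$ maximal directed paths start at a given pass, and each is covered by $m+1$ steepest paths.
\end{proof}

Outside $R$, nothing can happen to a vertex until its whole basin has been flooded. For $v\notin R$, define
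\[
\tau_v=\inf\Bigl\{t:\max_{B^\circ(v)}f_t\ge f_0(v)\Bigr\}\in(0,\infty].
\]

\begin{proposition}\label{prop:conf}
Along any simplifying trajectory, the following hold for every $v\notin R$.
\begin{enumerate}
\item[(a)] If $\tau_v<\infty$, then $B^\circ(v)$ is contained in a lake at times $s<\tau_v$ arbitrarily close to $\tau_v$. In particular $f_{\tau_v}=f_0(v)$ on $B^\circ(v)$, and $\sigma(\tau_v)\ge\vol(v)$.
\item[(b)] $f_t(v)=f_0(v)$ for all $t\le\tau_v$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $B^\circ(v)$ is nonempty and connected. The maximum of $f_t$ on it has positive derivative on a set of positive measure in every interval $(\tau_v-\delta,\tau_v)$. So (a) follows from Lemma~\ref{lem:signs}(c).

Let $t$ be the supremum of the times up to which (b) holds for all $v\notin R$, and suppose that it is finite. By continuity, (b) holds up to time $t$ included. Take $v\notin R$ with $\tau_v>t$, and an order $\pi$ compatible with $f_t$. The connected set $B^\circ(v)$ precedes $v$ and contains a neighbor of $v$.

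Let $a\notin B^\circ(v)$ be another earlier neighbor of $v$, so that $f_0(a)>f_0(v)\ge f_t(a)$. If $a\notin R$, then $\tau_a<t$, because $a$ has moved. Since $v\in B^\circ(a)$, part (a) gives $f_{\tau_a}(v)=f_0(a)$, whereas $v$ has not moved. Hence $a\in R$. As $v\notin R$, there is no arrow $a\to v$, so $a$ has a neighbor in $B^\circ(v)$.

Thus $v$ has earlier neighbors, and they all lie in one component when $v$ is inserted. So $v$ belongs to no pair of $\pi$. For $s$ close to $t$, the orders compatible with $f_s$ are compatible with $f_t$, and therefore $\dot f_s(v)=0$ almost everywhere near $t$. This holds for every such $v$, which contradicts the definition of $t$.
\end{proof}

Flooded regions can be lowered again later, and this can be expensive. The next proof rests on the fact that a flooded vertex outside $R$ cannot fall until a bar has disappeared, which happens at most $m$ times.

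\begin{theorem}\label{thm:graph}
Let $A(s)=|\{v\notin R:\vol(v)\le s\}|$, and define
\[
s_0=0,\qquad s_{j+1}=T(f_0)\,\bigl(|R|+A(s_j)\bigr).
\]
Every simplifying trajectory from $f_0$ satisfies $\sigma(\infty)\le s_m$. A vertex $v\notin R$ with $\vol(v)>s_m$ never moves.
\end{theorem}

\begin{proof}
Let $t_j=\inf\{t:\nu(t)\le m+1-j\}\in[0,\infty]$ for $0\le j\le m$. Then $t_0=0$, and $\nu$ is constant on $(t_j,t_{j+1})$ by Lemma~\ref{lem:lakes}. We claim that, for almost every $t$ in this interval, a falling vertex $v\notin R$ has $\tau_v\le t_j$.

If $\tau_v>t$, then $v$ is at rest. If $t_j<\tau_v\le t$, then $B^\circ(v)$ lies in a lake at some time in $(t_j,\tau_v)$. By Lemma~\ref{lem:lakes}, its vertices are still in a lake at time $\tau_v$. At that time $v$ has the same value as they do and is adjacent to one of them, so it is in this lake. By Lemma~\ref{lem:lakes} again, $v$ is in a lake at time $t$, and it is not falling. This proves the claim.

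By Proposition~\ref{prop:conf}(a), at most $|R|+A(\sigma(t_j))$ vertices are thus falling at almost every time before $t_{j+1}$. At such times Lemma~\ref{lem:signs}(b) gives
\[
\dot\sigma(t)\le-\bigl(|R|+A(\sigma(t_j))\bigr)\frac{d}{dt}T(f_t).
\]
Integrating, we get $\sigma(t_{j+1})\le s_{j+1}$ by induction. After time $t_m$ there is no bar, so nothing moves, by Lemma~\ref{lem:signs}(a). The last statement follows from Proposition~\ref{prop:conf}.
\end{proof}

\subsection{The case of a single bar}

Suppose that $m=1$, and let $w$ be the pass. The set $\{f_0<f_0(w)\}$ has two components $U_0$ and $U_1$, where $U_0$ contains the global minimum. The network $R$ is a path joining the two minima. It consists of $w$ and of the steepest paths that start at its lowest neighbors in $U_0$ and in $U_1$. In this case the trajectory is explicit, and the loss only affects its parametrization. The two moving sets below are vertex analogues of the critical sets of \cite{NM22}.

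\begin{proposition}\label{prop:one}
If $m=1$, then along any simplifying trajectory there are levels $b(t)\le d(t)$ such that $f_t=b(t)$ on $U_1\cap\{f_0\le b(t)\}$, $f_t=d(t)$ on $R\cap\{f_0\ge d(t)\}$, and $f_t=f_0$ elsewhere. Moreover,
\[
\sum_{v\in U_1}\bigl(b(t)-f_0(v)\bigr)_+=\sum_{v\in R}\bigl(f_0(v)-d(t)\bigr)_+=\sigma(t).
\]
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

The gradient of the loss pushes the two ends of the bar equally, but they need not meet in the middle. The mass dug out of a path is spread over the bottom of a basin, and on a fine grid this barely raises the birth value.

\section{Simplification of high-resolution images}\label{sec:images}

We now apply Theorem~\ref{thm:graph} to finer and finer samples of a fixed function.

\subsection{Behavior of all trajectories}

Let $n\ge2$. Let $F\colon[-1,1]^n\to\bR$ be a $C^2$ function with nondegenerate critical points, whose outward normal derivative is positive on each closed facet of the cube. Set $h=1/N$ and $V=h\mathbb{Z}^n\cap[-1,1]^n$. Let $G$ be any graph on $V$ that contains the nearest-neighbor edges, and whose edges all have length $h$ in the sup norm. For $n=2$, this includes both $4$-connectivity and $8$-connectivity. A \emph{sample} of $F$ is an injective $f_0\in\bR^V$ with $|f_0-F|\le h^2$ on $V$. Throughout this section $N$ is large, and $c,C$ denote positive constants that depend only on $F$.

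\begin{lemma}\label{lem:morse}
A sample of $F$ has at most $C$ bars, its steepest paths have at most $CN$ vertices, and $A(s)\le C\bigl(1+(sN^2)^{n/(n+2)}\bigr)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

Define $\theta_1=1$ and $\theta_{j+1}=\frac{n}{n+2}(\theta_j+2)$, that is,
\[
\theta_j=n-(n-1)\Bigl(\frac{n}{n+2}\Bigr)^{j-1}.
\]
For planar images these exponents are $1,\frac32,\frac74,\frac{15}8,\dots$

\begin{theorem}\label{thm:main}
Let $f_0$ be a sample of $F$ with $m\ge1$ bars, and let $\varepsilon=N^{-(n-\theta_m)/(n+1)}$. Every simplifying trajectory from $f_0$ has the following properties.
\begin{enumerate}
\item Its $\ell^1$-length is at most $CN^{\theta_m}$, and at most $CN^{\theta_{m+1}}$ of the $(2N+1)^n$ vertices ever move.
\item For all $t$, we have $f_t\le f_0+C\varepsilon$. If $\bar f_t(v)$ is the average of $f_t$ over the vertices within sup distance $\varepsilon$ of $v$, then $\|\bar f_t-f_0\|_\infty\le C\varepsilon$. In particular, the persistence diagrams of $\bar f_t$ and $f_0$ are within bottleneck distance $C\varepsilon$.
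\item Suppose that it is a subgradient trajectory of $T$, and that $F$ has at least two local minima. Then the loss first reaches $0$ at a time $t_*$ with $cN\le t_*\le CN^{\theta_m}$, after which nothing moves. At that time some vertex has been lowered by at least $\ell_F-C\varepsilon$, where $\ell_F$ is the length of the longest finite bar of $F$ in degree $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:morse} and Proposition~\ref{prop:river}, we have $T(f_0)\le C$ and $|R|\le CN$. So $s_1\le CN$ and $s_{j+1}\le C\bigl(N+(s_jN^2)^{n/(n+2)}\bigr)$. Since $m\le C$, this gives $s_m\le CN^{\theta_m}$ and $|R|+A(s_m)\le CN^{\theta_{m+1}}$. The first item follows from Theorem~\ref{thm:graph}.

Let $Q$ be the set of vertices within sup distance $\varepsilon$ of $v$. It is connected, $|f_0-f_0(v)|\le C\varepsilon$ on it, and
\[
\sigma(\infty)/|Q|\le CN^{\theta_m}(\varepsilon N)^{-n}=C\varepsilon.
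\]
The bound on $\bar f_t$ follows from $\|f_t-f_0\|_1\le2\sigma(\infty)$, and the bound on the diagrams from the stability theorem \cite{CEH07}. Suppose that $\max_Qf_t$ ever exceeds $\max_Qf_0+\delta$. By Lemma~\ref{lem:signs}(c), at some time $f_t$ is constant on $Q$ with a value above this level, so $\sigma(\infty)\ge\delta|Q|$. This proves the second item.

For the third, $\dot f_t$ is a convex combination, over compatible orders, of the sums $\sum_{(x,w)}(\one_x-\one_w)$ over all their pairs. Summing over the lakes and using \eqref{eq:dich} and Lemma~\ref{lem:signs}(a), we get $\dot\sigma=\nu-1$. Hence $t_*\le\sigma(\infty)\le mt_*$.

Let $[b,d)$ be the longest finite bar of $F$. There are two points of $\{F\le b\}$ that are not connected in $\{F<d\}$. By the second item, $f_{t_*}\le b+C\varepsilon$ at the nearest vertices. The sublevel sets of $f_{t_*}$ are connected, so these two vertices are joined by a path on which $f_{t_*}\le b+C\varepsilon$. This path has a vertex where $f_0\ge d-Ch$. As $F$ is Lipschitz, it has at least $cN$ vertices where $f_0\ge(b+d)/2$. Both lower bounds follow.
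\end{proof}

Thus the output has zero loss, yet it converges to $F$ in $L^1$ as $N\to\infty$. No basin is filled by more than $o(1)$. The output is also far from optimal in the sup norm. Indeed, filling all basins but the deepest one up to their outlets raises $f_0$ by at most $\ell_1(f_0)$. Subtracting $\ell_1(f_0)/2$ then gives a function with zero loss at sup distance at most $\ell_1(f_0)/2$ from $f_0$. Asymptotically, gradient descent makes at least twice this error.

\paragraph{Stochastic subgradient descent.}
The conclusions pass to the algorithm of \cite{CCGIK20} when the learning rate is small. Fix $N$, and consider the iteration
\[
f^{0}=f_0,\qquad f^{k+1}=f^k-\eta\alpha_k(y_k+\zeta_k),\qquad y_k\in\partial T(f^k).
\]
Here $\alpha_k\ge0$, $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and the $\zeta_k$ are martingale differences with uniformly bounded second moments. Let $\bar t=CN^{\theta_m}$ be the bound on $t_*$ above, and let $k(\eta)$ be the first $k$ such that $\eta\sum_{i<k}\alpha_i\ge\bar t$.

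\begin{corollary}
As $\eta\to0$, the distance from $f^{k(\eta)}$ to the set of endpoints of subgradient trajectories of $T$ from $f_0$ tends to $0$ in probability.
\end{corollary}

\begin{proof}
By Doob's inequality, $\sup_k\|\sum_{i<k}\eta\alpha_i\zeta_i\|\to0$ in probability. Consider any sequence of realizations along which $\eta$ and this supremum tend to $0$. Since $\partial T$ is bounded, the interpolated iterates have a subsequence that converges uniformly on compact time intervals. Since $\partial T$ has a closed graph and convex values, the limit is a subgradient trajectory \cite[Section~1.4]{AC84}. It has reached its endpoint by time $\bar t$.
\end{proof}

\subsection{Optimality of the exponents}

One might expect all trajectories to have length $O(N)$, as they do for a single bar. This is false. A bar that disappears leaves a flat region behind. A later channel may cross this region along a winding path that occupies a fixed fraction of it. Lowering that path takes a long time, during which the next lake grows larger than the previous one.

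\begin{theorem}\label{thm:sharp}
Let $n\ge2$, and let $G$ be the nearest-neighbor graph.
\begin{enumerate}
\item For every $m\ge1$ there is a function $F$ with the following property for all large $N$. From some sample with $m$ bars, one can follow subgradient trajectories of $T^{(m-1)},\dots,T^{(1)},T$ in succession, so that the total $\ell^1$-length is at least $cN^{\theta_m}$ and at least $cN^{\theta_{m+1}}$ vertices move.
\item For every $m=2^r$ there is a function $F$ with the following property for all large $N$. From some sample with $m$ bars, $T$ has a subgradient trajectory with $t_*\le CN$, and also one with $t_*\ge cN^{\theta_{r+1}}$. For $n=2$, the latter exponent is $2-1/m$.
\end{enumerate}
In both cases the samples can be chosen in a nonempty open set.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

So both exponents in the first item of Theorem~\ref{thm:main} are optimal for all $n$ and $m$. Even for the fixed loss $T$, the exponent $\theta_m$ is optimal for $m\le2$, and no exponent smaller than $n$ works for all $m$. It is observed in \cite{CCGIK20} that the computed subgradient depends on an arbitrary way of breaking ties. The flow creates ties by itself, and the second item shows that this choice can change the running time by a power of the resolution.

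\section{Higher homological degrees}\label{sec:higher}

In this section, $1\le k\le n-1$ and homology has coefficients in a field. For $f\in\bR^V$, let $X_s(f)$ be the union of the grid cubes, of all dimensions, whose vertices all satisfy $f\le s$. The total persistence of this filtration in degree $k$ is $T_k(f)=\int\beta_k(X_s(f))\,ds$.

In degree $0$, lowering a death requires a path of vertices, and raising a birth requires a full-dimensional set. In degree $k$, the corresponding dimensions are $k+1$ and $n-k$.

\begin{proposition}\label{prop:lower}
Let $F$ be continuous on $[-1,1]^n$, and suppose that the map $H_k(\{F\le b\})\to H_k(\{F\le d\})$ is nonzero. Let $0<\delta<(d-b)/2$. There is $c>0$ such that, for large $N$, every $f\in\bR^V$ with
\[
|\{f>F+\delta/2\}|\le cN^{n-k}\quad\text{and}\quad|\{f<F-\delta/2\}|\le cN^{k+1}
\]
has a bar in degree $k$ containing $[b+\delta,d-\delta]$. Moreover, let $\cL\ge0$ be a locally Lipschitz loss that is definable in an o-minimal structure. Along any subgradient trajectory of $\cL$ from $f_0=F|_V$, such a bar exists as long as $t\,\cL(f_0)\le\frac{c\delta^2}{4}N^{\min(k+1,n-k)}$.
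\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

This time scale is attained by the standard model of a cancelling pair of critical points of indices $k$ and $k+1$. Write the points of the cube as $(x,y,z)\in\bR\times\bR^k\times\bR^{n-k-1}$, and let
\[
F(x,y,z)=3x^3-x-(n+3)\|y\|^2+\|z\|^2 .
\]
When $N$ is a multiple of $3$, the function $F|_V$ has the single bar $[-\frac29,\frac29)$ in degree $k$.

\begin{theorem}\label{thm:model}
For $N$ a multiple of $3$, the loss $T_k$ has a unique subgradient trajectory from $F|_V$. It only moves vertices in $\{y=0\}\cup\{z=0\}$. The bar reaches the diagonal at a point $(\lambda_N,\lambda_N)$ after a time $\Theta(N^{\min(k+1,n-k)})$. As $N\to\infty$:
\begin{itemize}
\item if $n>2k+1$, then $\lambda_N$ tends to the initial birth value $-\frac29$;
\item if $n<2k+1$, then $\lambda_N$ tends to the initial death value $\frac29$;
\item if $n=2k+1$, then $\lambda_N$ tends to the unique $\lambda\in(-\frac29,\frac29)$ such that
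\[
\int_{x\ge-1/3}\bigl(\lambda-F(x,0,z)\bigr)_+\,dx\,dz=\int_{x\le1/3}\bigl(F(x,y,0)-\lambda\bigr)_+\,dx\,dy ,
\]
where both integrals are restricted to the cube.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\section{Conclusion}

For finely sampled Morse functions in degree $0$, thin paths like those observed in \cite{CCGIK20} cannot be avoided by choosing another nondecreasing loss of the bar lengths, another schedule, or another tie-breaking rule. To erase features, a method must leave the class of simplifying trajectories. It can do so by weighting births and deaths differently \cite{KPLT24}, by moving whole critical sets at once \cite{NM22}, or by spreading the gradient \cite{SWB20,WZ26}.

Three questions remain open. For the fixed loss $T$ and $m\ge3$, we have not determined the exact worst-case exponent. We do not know which trajectories small random noise selects. In degree $k\ge1$, we have matched the lower bound on the running time only for the model of Theorem~\ref{thm:model}.

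\begin{thebibliography}{AGHLM09}

\bibitem[AC84]{AC84} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.

\bibitem[AGHLM09]{AGHLM09} D. Attali, M. Glisse, S. Hornus, F. Lazarus, and D. Morozov. Persistence-sensitive simplification of functions on surfaces in linear time. \emph{TopoInVis}, 2009.

\bibitem[BLW12]{BLW12} U. Bauer, C. Lange, and M. Wardetzky. Optimal topological simplification of discrete functions on surfaces. \emph{Discrete Comput. Geom.}, 47:347--377, 2012.

\bibitem[CCGIK20]{CCGIK20} M. Carri\`ere, F. Chazal, M. Glisse, Y. Ike, and H. Kannan. Optimizing persistent homology based functions. arXiv:2010.08356, 2020.

\bibitem[CEH07]{CEH07} D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.}, 37:103--120, 2007.

\bibitem[CILN26]{CILN26} M. Carri\`ere, Y. Ike, T. Lacombe, and N. Nishikawa. Persistence-based topological optimization: a survey. arXiv:2603.24613, 2026.

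\bibitem[Cla83]{Cla83} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[DDKL20]{DDKL20} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.

\bibitem[FF60]{FF60} H. Federer and W. H. Fleming. Normal and integral currents. \emph{Ann. of Math.}, 72:458--520, 1960.

\bibitem[GNDS20]{GNDS20} R. Br\"uel Gabrielsson, B. J. Nelson, A. Dwaraknath, and P. Skraba. A topology layer for machine learning. In \emph{AISTATS}, pages 1553--1563, 2020.

\bibitem[KPLT24]{KPLT24} M. Kissi, M. Pont, J. A. Levine, and J. Tierny. A practical solver for scalar data topological simplification. arXiv:2407.12399, 2024.

\bibitem[LTL26]{LTL26} W. Li, X.-C. Tai, and J. Liu. Topology-guaranteed image segmentation: enforcing connectivity, genus, and width constraints. arXiv:2601.11409, 2026.

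\bibitem[NM22]{NM22} A. Nigmetov and D. Morozov. Topological optimization with big steps. arXiv:2203.16748, 2022.

\bibitem[PSO18]{PSO18} A. Poulenard, P. Skraba, and M. Ovsjanikov. Topological function optimization for continuous shape matching. \emph{Computer Graphics Forum}, 37:13--25, 2018.

\bibitem[Soi04]{Soi04} P. Soille. Optimal removal of spurious pits in grid digital elevation models. \emph{Water Resources Research}, 40, 2004.

\bibitem[SWB20]{SWB20} E. Solomon, A. Wagner, and P. Bendich. A fast and robust method for global topological functional optimization. arXiv:2009.08496, 2020.

\bibitem[WZ26]{WZ26} T. Weighill and L. Zhou. Topological optimization with birth and death cochains. arXiv:2603.25575, 2026.

\end{thebibliography}

\appendix

\section*{Proof of Proposition~\ref{prop:one}}

By continuity, and since nothing moves once the bar has disappeared, it suffices to consider a time $t$ at which $f_t$ still has a bar $[b(t),d(t))$. By Lemma~\ref{lem:signs}(a) and \eqref{eq:dich}, $b$ is nondecreasing and $d$ is nonincreasing. Moreover, vertices rise only at level $b$ and fall only at level $d$. Hence
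\[
\min(f_0,d(t))\le f_t\le\max(f_0,b(t)).
\]

In particular, $\{f_t\le b(t)\}=\{f_0\le b(t)\}$. This set has one component in $U_0$ and one in $U_1$. The first contains the global minimum of $f_0$, which lies below $b(0)$ and never moves. So a vertex of $U_0$ at level $b(t)$ is not in a lake and is not rising. The second component is born at level $b(t)$, so $f_t=b(t)$ on it. No vertex outside it has ever risen.

By the claim in the proof of Theorem~\ref{thm:graph}, with $j=0$, only vertices of $R$ have fallen. Thus the two minima are joined by a path in
\[
\{f_t\le d(t)\}\subseteq\{f_0\le d(t)\}\cup R .
\]
Suppose that $R'=R\cap\{f_0>d(t)\}$ is nonempty; it is then a subpath of $R$ containing $w$. There is no edge between $U_0$ and $U_1$, and on each side $R$ follows lowest neighbors. So $R'$ is an induced path. Only one of its ends is adjacent to $U_0\cap\{f_0\le d(t)\}$, only the opposite end is adjacent to $U_1\cap\{f_0\le d(t)\}$, and its interior vertices are adjacent to neither. The path joining the minima must therefore use all of $R'$, and $f_t=d(t)$ on $R'$.

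Finally, each coordinate of $f_t$ is monotone in time, which gives the formula for $\sigma(t)$. \qed

\section*{Proof of Lemma~\ref{lem:morse}}

The critical points of $F$ are interior and finite in number. If $r(\cdot)$ is the distance to this set, then $cr\le\|\nabla F\|\le Cr$ on the cube. At a vertex $v$, choose $i$ maximizing $|\partial_iF(v)|$, and move by $h$ along the $i$-th axis in the descending direction. By the boundary assumption, this move stays in the cube. Taylor's formula then gives a constant $C_0$ such that
\begin{equation}\label{eq:drop}
r(v)\ge C_0h\quad\Longrightarrow\quad v\text{ has a neighbor $u$ with }f_0(u)\le f_0(v)-ch\,r(v).
\end{equation}
At most $C$ vertices have $r<C_0h$. Hence there are at most $C$ local minima.

\paragraph{Steepest paths.}
We use a discrete form of \L ojasiewicz's length argument. Let $\omega(s)$ be the distance from $s$ to the set of critical values of $F$, and let $\varphi$ be a primitive of the locally integrable function $\omega^{-1/2}$. If $r(v)\ge C_0h$, then $\omega\le Cr(v)^2$ on the interval $[f_0(v)-ch\,r(v),f_0(v)]$. By \eqref{eq:drop}, a steepest step from $v$ decreases $\varphi\circ f_0$ by at least $ch$. Since $\varphi\circ f_0$ is bounded, a steepest path has at most $CN$ such steps, and it has at most $C$ others.

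\paragraph{Volumes.}
We show that, if $p=|B(v)|$ exceeds a large constant, then
\begin{equation}\label{eq:vol}
\vol(v)\ge c\,h^2p^{(n+2)/n}.
\end{equation}
For $c_1$ small, fewer than $p$ vertices have $r<c_1hp^{1/n}$. So some $u\in B(v)$ has $\varrho:=r(u)\ge c_1hp^{1/n}$, and $\varrho/h$ is large.

Follow the steepest path from $u$ for $\lfloor\varrho/(2\sqrt n\,h)\rfloor$ steps. Along the way $\varrho/2\le r\le3\varrho/2$. By \eqref{eq:drop}, we reach a vertex $w\in B(v)$ with $f_0(w)\le f_0(v)-c_2\varrho^2$. We have $\|\nabla F\|\le C\varrho$ within distance $\varrho$ of $w$. Hence, for $c_3$ small, $f_0\le f_0(v)-c_2\varrho^2/2$ at all vertices within sup distance $c_3\varrho$ of $w$. These vertices form a connected set of size at least $c(\varrho/h)^n$, which is therefore contained in $B(v)$. So $\vol(v)\ge c\varrho^{n+2}h^{-n}$, and \eqref{eq:vol} follows.

The maximal sets among the basins $B(v)$ with $\vol(v)\le s$ are disjoint, and each contains a local minimum. So there are at most $C$ of them. They cover $\{\vol\le s\}$, and by \eqref{eq:vol} each has at most $C\bigl(1+(sN^2)^{n/(n+2)}\bigr)$ vertices. \qed

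\section*{Proof of Theorem~\ref{thm:sharp}}

\paragraph{The data.}
Let $F(x,y)=g(x)+\|y\|^2$ for $(x,y)\in[-1,1]\times[-1,1]^{n-1}$, where $g$ is a smooth Morse function with $g'(-1)<0<g'(1)$. From left to right, its local minima have distinct values $b_0,\dots,b_m$. Its interior local maxima have values $d_1,\dots,d_m$, all larger than every $b_i$.
\begin{itemize}
\item In Case 1, take $b_0<b_m<\dots<b_1<d_1<\dots<d_m$.
\item In Case 2, take $b_0$ smallest, and $b_i>b_{i'}$ whenever $i,i'\ge1$ and $\operatorname{ord}(i)<\operatorname{ord}(i')$. Here $\operatorname{ord}$ is the $2$-adic valuation.
\end{itemize}
Let $f_0$ be any sample that preserves all strict inequalities between the values of $F$ on $V$. It increases strictly when a coordinate $y_i$ moves away from $0$. It has $m+1$ local minima, all on the \emph{axis} $\{y=0\}$. We number the lakes $0,\dots,m$ accordingly.

\paragraph{The trajectory.}
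We maintain an induced path $\Gamma$ from $(-1,0)$ to $(1,0)$, which is initially the axis. A \emph{crest} is a subpath of $\Gamma$ on which $f_t$ is constant and which has two strictly lower neighbors on $\Gamma$. A moving crest $S$ falls at speed $1/|S|$, a moving lake $P$ rises at speed $1/|P|$, and all other vertices are at rest. In Case 1, only the lowest crest and the highest lake move. In Case 2, all crests and all lakes except lake $0$ move. The sets are updated whenever a moving set reaches the level of an adjacent vertex. We stop when only lake $0$ remains.

Let $\lambda_j$ be the level of lake $j$, and let $P_j$ be the set of vertices that it has raised. The lake \emph{dies} when it reaches the same level as an adjacent crest, and from then on $\lambda_j$ and $P_j$ are frozen. At that moment $f_t$ is constant on $P_j$, and we reroute $\Gamma$ as follows.

Let $Q_j\subseteq P_j$ be the largest cube centered at the $j$-th minimum whose sides have $4q+1$ vertices for some integer $q$. Replace the part of the axis in $Q_j$ by an induced path in $Q_j$ that has the same ends and at least $c|Q_j|$ vertices. We call it the $j$-th \emph{detour}. To obtain one, consider the sublattice of mesh $2h$ through the center. Take a self-avoiding path in it that joins the two ends and sweeps, one after another, all the layers $\{x=\mathrm{const}\}$ strictly between them. Adding the midpoints of its edges gives an induced path of $G$. The new $\Gamma$ is induced, since the rest of it is adjacent to $Q_j$ only at the two ends of the detour.

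Between two deaths the moving sets only grow, so there are finitely many updates. We check by induction on the updates that the velocity is the opposite of a subgradient. The curve constructed so far is then simplifying, and Theorem~\ref{thm:main} gives $\lambda_j=b_j+o(1)$. Lowered vertices at rest lie at the levels of dead lakes, and crests at rest lie at levels $d_i+o(1)$. So a rising lake meets neither. Consequently $P_j$ is the component of $\{f_0<\lambda_j\}$ around the $j$-th minimum, and its diameter is $o(1)$. The construction has the following three properties.

\begin{enumerate}
\item[(A)] \emph{Every vertex has a nonincreasing path to $\Gamma$.} Vertices outside $\Gamma$ have never been lowered. From such a vertex, move toward the axis until meeting $\Gamma$ or some $P_j$, and then move inside $P_j$ until meeting $\Gamma$. It follows that the lakes of $f_t$ are exactly the live ones. They alternate with the crests along $\Gamma$.

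\item[(B)] \emph{If $a\in\Gamma$ has a neighbor $u\notin\Gamma$, then $f_t(u)\ge f_t(a)$.} If $a\in P_j$, then $f_t(a)\le\lambda_j\le f_t(u)$. If $a$ lies in no $P_j$, then $a$ is on the axis and $u$ is not, so $f_t(a)\le f_0(a)<f_0(u)\le f_t(u)$.

\item[(C)] \emph{The two neighbors on $\Gamma$ of a crest $S$ at level $s$ are not connected in $\{f_t\le s\}\setminus S$.} Indeed, $S$ contains one of the initial local maxima $a$ of the axis. The hyperplane through $a$ orthogonal to the axis meets $\Gamma$ only at $a$, and it separates these two neighbors. Its other vertices have not moved, so they are higher than $s$.
\end{enumerate}

Choose arbitrarily a vertex $w_S$ in each crest $S$ and a vertex $x_P$ in each lake $P$. Define a compatible order by listing each level set as follows. First list each crest from its two ends inward, finishing with $w_S$. Then list the $x_P$. Then list the remaining vertices so that each has an earlier neighbor. This is possible because every plateau either has a lower neighbor or contains some $x_P$.

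Only the $x_P$ create components, so the order has $\nu-1$ pairs. By (B), (C) and the fact that $\Gamma$ is induced, each of the $\nu-1$ vertices $w_S$ joins two components. Hence
\[
\sum_S\one_{w_S}-\sum_{P\ne\text{lake }0}\one_{x_P}\in\partial T(f_t).
\]
Averaging over the choices of $w_S$ and $x_P$ gives the opposite of the velocity in Case 2.

In Case 1, the lakes die in the order $1,\dots,m$. While lake $j$ is moving, the lowest crest $S$ lies between it and lake $0$. With $P$ denoting lake $j$, the pair $(x_P,w_S)$ gives the strictly shortest of the $m-j+1$ bars. So $\one_{w_S}-\one_{x_P}\in\partial T^{(m-j)}(f_t)$, and averaging concludes again. This completes the induction.

\paragraph{The estimates.}
Let $\mu_j=\sum_{P_j}(\lambda_j-f_0)$, evaluated at the death of lake $j$. This is the length of time during which the lake has moved. Let $\delta_j=\lambda_j-b_j$. Since the minimum is nondegenerate, $\mu_j\ge cN$ implies $N^2\delta_j\to\infty$, $\mu_j\le C\delta_j(N^2\delta_j)^{n/2}$ and $|Q_j|\ge c(N^2\delta_j)^{n/2}$. Therefore
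\begin{equation}\label{eq:cascade}
\mu_j\ge cN^{\theta_i}\quad\Longrightarrow\quad|Q_j|\ge c(\mu_jN^2)^{n/(n+2)}\ge cN^{\theta_{i+1}} .
\end{equation}

In Case 1, the crest loses mass $\mu_j$ while lake $j$ moves. When this lake dies, all of $\Gamma$ between lakes $0$ and $j$ is at level at most $\lambda_j$. For $j=1$, this means that $cN$ vertices of the axis have been lowered by at least $c$, so $\mu_1\ge cN$. For $j\ge2$, the detour of index $j-1$ has been lowered by at least $\lambda_{j-1}-\lambda_j\ge c$, so $\mu_j\ge c|Q_{j-1}|$. By \eqref{eq:cascade}, $\mu_m\ge cN^{\theta_m}$ and $|P_m|\ge cN^{\theta_{m+1}}$.

In Case 2, lake $i$ dies at time $\mu_i$, and the crests lose mass at a total rate of at most $m$. We show that $\mu_i\ge cN^{\theta_{j+1}}$ by induction on $j=\operatorname{ord}(i)$. The crest that meets lake $i$ has a lower live lake $i'$ on its other side, and so $2^j$ divides $i'$. At time $\mu_i$, all of $\Gamma$ between these two lakes is at level at most $\lambda_i$. As above, this gives $\mu_i\ge cN$. If $j\ge1$, one of the indices $i\pm2^{j-1}$, say $i''$, lies strictly between $i$ and $i'$. Lake $i''$ is dead, and its detour has been lowered by at least $\lambda_{i''}-\lambda_i\ge c$. Hence $\mu_i\ge c|Q_{i''}|\ge cN^{\theta_{j+1}}$, by induction and \eqref{eq:cascade}. Taking $i=m=2^r$ gives $t_*\ge cN^{\theta_{r+1}}$.

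Finally, the construction also works without any rerouting. In Case 2, only the $2N+1$ vertices of the axis then fall, each by a total of at most $C$. This trajectory has $t_*\le CN$. \qed

\section*{Proof of Proposition~\ref{prop:lower}}

We average over translations, in the spirit of \cite{FF60}. Choose a compact polyhedron $P$ with $\{F\le d-\delta/4\}\subseteq P\subseteq\{F\le d\}$. Let $O\subseteq P$ be the set of interior points of the cube where $F<b+\delta/4$. By assumption, after a slight homothety and simplicial approximation, there is a piecewise linear $k$-cycle $\gamma$ in $O$ that does not bound in $P$. By Alexander duality, it has nonzero linking number with a piecewise linear reduced $(n-k-1)$-cycle $\gamma^*$ in $\bR^n\setminus P$. For $u,u^*$ in a small fixed ball, the translates $\gamma+u$ and $\gamma^*+u^*$ stay in the open sets $O$ and $\bR^n\setminus P$, and they remain linked.

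Given a vertex $v$, the set of $u$ such that $\gamma+u$ passes within $\sqrt n\,h$ of $v$ has volume at most $Ch^{n-k}$. For $\gamma^*$, the bound is $Ch^{k+1}$. So if $c$ is small, we can choose $u$ such that $\gamma+u$ meets no grid cube with a vertex in $\{f>F+\delta/2\}$. Likewise, we can choose $u^*$ such that $\gamma^*+u^*$ meets no grid cube with a vertex in $\{f<F-\delta/2\}$. By uniform continuity of $F$, for large $N$ the cycle $\gamma+u$ lies in $X_{b+\delta}(f)$, and $\gamma^*+u^*$ is disjoint from $X_{d-\delta}(f)$. So $\gamma+u$ does not bound in $X_{d-\delta}(f)$, which proves the first claim.

Subgradient trajectories of definable locally Lipschitz functions satisfy the energy identity
\[
\cL(f_0)-\cL(f_t)=\int_0^t\|\dot f_s\|_2^2\,ds;
\]
see \cite[Section~5]{DDKL20}. By the Cauchy--Schwarz inequality, $\|f_t-f_0\|_2^2\le t\,\cL(f_0)$. So at most $4t\,\cL(f_0)/\delta^2$ vertices have moved by more than $\delta/2$, and the second claim follows. \qed

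\section*{Proof of Theorem~\ref{thm:model}}

The function $3x^3-x$ increases from $-2$ to $\frac29$ on $[-1,-\frac13]$, decreases to $-\frac29$ on $[-\frac13,\frac13]$, and increases to $2$ on $[\frac13,1]$. Also $F\le-3$ whenever some $|y_i|=1$. For $-\frac29\le b<d\le\frac29$, define the connected sets
\[
S^-(b)=\{(x,0,z)\in V: x\ge-\tfrac13,\ F\le b\},\qquad
S^+(d)=\{(x,y,0)\in V: x\le\tfrac13,\ F\ge d\}.
\]
Let $f^{b,d}$ equal $b$ on $S^-=S^-(b)$, $d$ on $S^+=S^+(d)$, and $F$ elsewhere. Thus $F|_V=f^{-2/9,2/9}$. We give $S^-$ the nearest-neighbor adjacency. In $S^+$, two vertices are adjacent when they belong to a common grid cube.

\paragraph{A local formula.}
Let $\eta$ be less than a third of the smallest gap between distinct values of $f^{b,d}$. We claim that, whenever $\|f-f^{b,d}\|_\infty<\eta$,
\begin{equation}\label{eq:local}
T_k(f)=\max_{S^+}f-\min_{S^-}f+T(f|_{S^-})+T(-f|_{S^+}).
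\end{equation}
Such an $f$ preserves the strict inequalities of $f^{b,d}$. So it decreases strictly when some $z_i$ moves one step toward $0$, except within $S^-$. It also decreases strictly when some $y_i$ moves one step away from $0$, except within $S^+$. We compute the Betti number $\beta_k$ of $X=X_s(f)$.

Suppose first that $|s-b|\le\eta$. The set $\{f\le s\}$ avoids $S^+$, so it is stable under moving any $y_i$ away from $0$. It contains the facets $\{y_i=\pm1\}$. Each half $X\cap\{\pm y_1\ge0\}$ deformation retracts onto such a facet, so it is contractible. The Mayer--Vietoris sequence gives $\tilde H_k(X)\cong\tilde H_{k-1}(X\cap\{y_1=0\})$. Repeating the argument, we get $\tilde H_k(X)\cong\tilde H_0(X\cap\{y=0\})$.

The slice $X\cap\{y=0\}$ avoids $\{x=-\frac13\}$. Its part with $x<-\frac13$ is nonempty and connected, since each of its vertices has a decreasing path to $(-1,0,0)$. Its other part has vertex set $S^-\cap\{f\le s\}$. Hence $\beta_k(X)=\beta_0(S^-\cap\{f\le s\})$.

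Suppose next that $|s-b|>\eta$. Then $\{f\le s\}$ contains all of $S^-$ or none of it. So it is stable under moving any $z_i$ toward $0$, and $X$ deformation retracts onto its intersection with the $(k+1)$-dimensional box $\{z=0\}$. By Alexander duality, $\beta_k(X)$ is the number of components of $\{f>s\}\cap\{z=0\}$, for the common-cube adjacency, that contain no boundary vertex of this box.
\begin{itemize}
\item If $s<b-\eta$, any vertex of this set can be moved within it to $y=0$, and then to $x=1$. So $\beta_k(X)=0$.
\item If $s>b+\eta$, the set avoids $\{x=\frac13\}$, and its vertices with $x>\frac13$ can be moved to $x=1$. Its vertices with $x<\frac13$ are interior to the box, and each has an increasing path to $S^+$. They include all of $S^+$ if $s<d-\eta$, and they all belong to $S^+$ otherwise. So $\beta_k(X)=\beta_0(S^+\cap\{f>s\})$.
\end{itemize}
With $a=(b+d)/2$, we obtain
\[
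T_k(f)=\int_{-\infty}^a\beta_0(S^-\cap\{f\le s\})\,ds+\int_a^\infty\beta_0(S^+\cap\{f>s\})\,ds,
\]
which is \eqref{eq:local}. For $f=f^{b,d}$, the interior components found for $b\le s<d$ are nested, so this function has the single bar $[b,d)$ in degree $k$.

\paragraph{The trajectory.}
Subgradient trajectories exist, because $\partial T_k$ is bounded and has a closed graph and convex values \cite[Section~2.1]{AC84}. Suppose that one of them is at $f^{b,d}$ at some time. By \eqref{eq:local}, for a short while only the vertices of $S^-\cup S^+$ move.

On $S^-$, the velocity is the sum of an element of $-\partial T(f|_{S^-})$ and of a convex combination of indicators of minimizers. Its coordinates thus sum to $1$. Summing over plateaus as in Lemma~\ref{lem:signs}, we see that the lakes of $f|_{S^-}$ do not fall and that its other plateaus do not rise. If $f|_{S^-}$ is not constant, its minimum is attained in a lake and its maximum outside all lakes. So its oscillation is nonincreasing, and remains zero. Hence $S^-$ rises as a whole at speed $1/|S^-|$. In the same way, $S^+$ falls as a whole at speed $1/|S^+|$.

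The sets $S^-(b)$ and $S^+(d)$ do not change when $b$ increases and $d$ decreases slightly. By continuation, the trajectory is therefore $f^{b(t),d(t)}$, where
\[
\sum_{S^-(b(t))}\bigl(b(t)-F\bigr)=t=\sum_{S^+(d(t))}\bigl(F-d(t)\bigr),
\]
until the time $t_*$ at which $b(t)=d(t)=\lambda_N$. The loss is then zero, and by the energy identity the trajectory stays constant. This proves uniqueness.

\paragraph{Asymptotics.}
Let $I^-(\lambda)$ and $I^+(\lambda)$ be the left and right integrals in the statement. On $[-\frac29,\frac29]$, both are continuous, $I^-$ increases strictly from $0$, and $I^+$ decreases strictly to $0$. The two sums above are Riemann sums, with errors uniform in the level. Hence
\[
t_*=N^{n-k}\bigl(I^-(\lambda_N)+o(1)\bigr)=N^{k+1}\bigl(I^+(\lambda_N)+o(1)\bigr).
\]
If $n-k>k+1$, then $I^-(\lambda_N)\to0$. So $\lambda_N\to-\frac29$ and $t_*\sim I^+(-\frac29)N^{k+1}$. If $n-k<k+1$, then likewise $\lambda_N\to\frac29$ and $t_*\sim I^-(\frac29)N^{n-k}$. If $n-k=k+1$, then $\lambda_N$ tends to the unique root $\lambda$ of $I^-=I^+$, and $t_*\sim I^+(\lambda)N^{k+1}$. \qed

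\end{document}
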